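# The exact number of measurements for Dirichlet draws and for sparse vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the number of linear measurements needed to recover a sparse Dirichlet draw within $\ell_1$ error $\epsilon$ equals the number of its coordinates above $\epsilon/n$. The same decoder determines the cost of recovering an arbitrary vector within $(n/k)^\gamma$ times its best $k$-term error: it is $k/(1-e^{-\gamma})$, strictly less than Gaussian matrices need. Both counts are attained in polynomial time and are optimal over all real matrices and all decoders.

## 1 Bounds

Write $\mathrm{Dir}(\alpha)$ for the symmetric Dirichlet law on $n$ coordinates. A *scheme with $m$ measurements* is a real $m\times n$ matrix $A$ together with a decoder mapping $Ax$ to an estimate $\hat x$. Both may be random, independently of $x$. A scheme is *efficient* if it can be generated and decoded with $n^{O(1)}$ operations on real numbers.

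**Theorem 1.1.** *Fix $c_0>0$, let $X\sim\mathrm{Dir}(1/n)$, and let $n\to\infty$. There is a scheme with $(1+c_0+o(1))\ln n$ measurements, decoded in $(\ln n)^{O(1)}$ operations, for which*
$$\Pr\big[\|\hat X-X\|_1\le n^{-c_0}\big]\to1 .$$
*Every scheme with this guarantee has at least $(1+c_0-o(1))\ln n$ measurements.*

Telgarsky (2013) showed that such a draw typically has $O(\ln n)$ coordinates above any fixed negative power of $n$. Standard compressed sensing (Candès et al., 2006) spends order $\ln n$ measurements on each of them. Theorem 1.1 says that the two logarithms add instead of multiplying.

For general parameters, the optimal number of measurements turns out to be the very count that Telgarsky bounds.

**Theorem 1.2.** *Let $\alpha\to0$ and $\epsilon\to0$ with $\alpha\ge1/n$. Let $X\sim\mathrm{Dir}(\alpha)$ and $k^*:=n(1-(\alpha\epsilon)^\alpha)$.*

*(a) An efficient scheme with $(1+o(1))k^*$ measurements has $\Pr[\|\hat X-X\|_1\le\epsilon]\to1$.*

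*(b) Every scheme with $m$ measurements has $\Pr[\|\hat X-X\|_1\le\epsilon]\le m/k^*+o(1)$.*

*(c) $|\{i:X_i\ge\epsilon/n\}|/k^*\to1$ in probability.*

The decoder exploits the fact that the large coordinates of a Dirichlet draw are spread over many orders of magnitude. Informally, suppose $Z(t)$ coordinates exceed $e^{-t}$ and each location carries $L$ nats. The decoder then needs $\max_t\,(Z(t)+LZ'(t))$ measurements.

Any vector can be spread out in this way by rescaling the columns of $A$ at random. The best rescaling makes $Z+LZ'$ constant, and the resulting scheme is optimal for worst-case inputs. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors.

**Theorem 1.3.** *Fix $\gamma>0$, and let $k\to\infty$ and $n/k\to\infty$. Define the success probability of a scheme as*
$$\inf_{x\in\mathbb R^n}\Pr\big[\|\hat x-x\|_1\le(n/k)^\gamma\,\sigma_k(x)\big].$$

*(a) An efficient scheme with $(1+o(1))\dfrac{k}{1-e^{-\gamma}}$ measurements has success probability $1-o(1)$.*

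*(b) Every scheme with $m$ measurements has success probability at most $(1-e^{-\gamma})\,m/k+o(1)$.*

*(c) If $A$ has i.i.d. standard Gaussian entries, success probability $1-o(1)$ requires $m\ge(1+1/\gamma-o(1))k$, whatever the decoder.*

At $\gamma=1$ the optimum is about $1.582k$, while Gaussian matrices need at least $2k$. With $(1+\eta)k$ measurements, the best possible exponent is $\ln(1+1/\eta)$, while Gaussian matrices cannot beat $1/\eta$.

The closest earlier result is that of Price and Woodruff (2012). For approximation factor $C$ in the $\ell_2$ norm, they proved a lower bound of order $k\ln(n/k)/\ln C$ and an upper bound within a factor $O(\log^*k)$ of it. Their scheme already gives the order of magnitude in Theorem 1.1 up to that factor. For constant $C$, the order $k\ln(n/k)$ is necessary (Do Ba et al., 2010). Exact constants are known in other settings, notably lossless recovery of i.i.d. signals (Wu and Verdú, 2010; Donoho et al., 2013) and binary signals under Gaussian matrices (Reeves et al., 2019).

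Several ingredients below are borrowed. Unequal scaling followed by successive cancellation appears in Fletcher et al. (2012) and Joseph and Barron (2014). Indyk et al. (2011) read an index from a ratio of measurements. The greedy step is orthogonal matching pursuit (Tropp and Gilbert, 2007). The proof of Theorem 1.3(b) refines the channel capacity argument of Price and Woodruff into a differential inequality.

The lower bounds identify the cost of succeeding with probability tending to one. They do not show that the success probability tends to zero below that cost.

## 2 Proofs

All three upper bounds come from the next lemma. Fix a constant $b\ge10$ and let $\Lambda$ be sufficiently large in terms of $b$. Let $W,\ell,M$ satisfy
$$W\ge\sqrt\Lambda,\qquad \Lambda^{1/4}\le\ell/W\le b\sqrt\Lambda,\qquad 0<M\le b\Lambda .$$
Implied constants may depend on $b$. For a vector $x$, put $Z(v):=|\{i:|x_i|\ge v\}|$ and
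$$\Psi(v):=Z(v)+\frac{\ell}{W}\big(Z(v)-Z(5e^Wv)\big).$$

**Lemma 2.1.** *In any dimension at most $e^\ell$, there is a scheme with at most $M+\Lambda^{0.9}$ measurements and the following properties. Its decoder is positively homogeneous, uses $\Lambda^{O(1)}$ operations, and outputs at most $2b\Lambda$ nonzero coordinates. If $x$ and $u>0$ satisfy*

*(i) $\sum_{i:|x_i|<u}|x_i|\le\Lambda^bu$,*

*(ii) $Z(v)-Z(5v)\le\Lambda^{0.1}$ for all $v\ge u$,*

*(iii) $\Psi(v)\le M+\Lambda^{0.8}$ for all $v\ge u$,*

*then $\|\hat x-x\|_1\le e^{2W}u$ with probability at least $1-\Lambda^{-8}$. The scheme does not depend on $u$.*

For random inputs, it suffices to check (ii) and (iii) in expectation.

**Lemma 2.2.** *Let $x$ have independent coordinates. If $\mathbb E[Z(v)-Z(5v)]\le b$ and $\mathbb E\Psi(v)\le M$ for all $v\ge u$, then (ii) and (iii) hold with probability at least $1-\Lambda^{-8}$.*

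*Proof.* Raising $v$ to the smallest magnitude $|x_j|\ge v$ decreases neither left-hand side. It is therefore enough to consider $v=|x_j|\ge u$.

Condition on $x_j$. Then $\Psi(v)$ is a sum of independent terms in $[0,1+b\sqrt\Lambda]$. The terms other than the $j$th have total mean at most $M$, and hence variance $O(\Lambda^{1.5})$. By Bernstein's inequality, (iii) fails at $v$ with probability $e^{-\Omega(\Lambda^{0.1})}$. The same bound holds for (ii). Now sum over $j$, using $\sum_j\Pr[|x_j|\ge u]\le M$. ∎

Lemma 2.1 will be applied separately to groups of coordinates, and a few groups may fail. These are repaired with the following standard result.

**Lemma 2.3** (Foucart and Rauhut, 2013, Theorems 6.25 and 9.2). *There is an absolute constant $C_0\ge1$ with the following property. For $1\le s\le n/26$, a Gaussian matrix with $O(s\ln(en/s))$ rows is such that, with probability $1-o(1)$ as $n\to\infty$, $24s$ steps of orthogonal matching pursuit recover every $z\in\mathbb R^n$ within $\ell_1$ error $C_0\sigma_s(z)$.*

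**Lemma 2.4.** *Let $\Lambda\to\infty$, and split $[n]$ into $Q\le n$ groups, where either $Q<\Lambda^2$ or $\ln(n/Q)=O(\Lambda)$. Suppose that, for each group $g$:*

- *an estimate $\hat x$ has at most $2b\Lambda$ nonzero coordinates in $g$;*
- *$g$ is labeled good or bad, and is bad with probability $O(\Lambda^{-8})$;*
- *a set $H\subseteq[n]$ satisfies $\mathbb E|H\cap g|^2=O(\Lambda^2)$.*

*Then $O(Q)$ further measurements efficiently give an estimate whose $\ell_1$ error is, with probability $1-o(1)$, at most*
$$C_0\Big(\sum_{g\text{ good}}\|\hat x_g-x_g\|_1+\|x_{H^c}\|_1\Big).$$
*The decoder needs neither $H$ nor the labels.*

*Proof.* Consider the coordinates in bad groups that belong to $H$ or to the support of $\hat x$. By Cauchy–Schwarz, their expected number is $O(Q\Lambda^{-3})$. With probability $1-O(1/\Lambda)$ there are at most $s:=\lfloor Q\Lambda^{-2}\rfloor$ of them, and then $\sigma_s(x-\hat x)$ is at most the expression in parentheses.

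If $s=0$, output $\hat x$. Otherwise apply Lemma 2.3 to $x-\hat x$, whose measurements can be computed from those of $x$. This takes $O(Q\Lambda^{-2}\ln(e\Lambda^2n/Q))=O(Q)$ rows. ∎

**Proof of Lemma 2.1.** *The matrix.* Set
$$q:=\lceil e^{W-\Lambda^{1/4}}\rceil,\qquad D:=\Big\lceil\frac{\ell}{W-\Lambda^{1/4}}\Big\rceil\le(1+3\Lambda^{-1/4})\frac\ell W,\qquad m:=\lceil M+3\Lambda^{0.8}\rceil .$$
Since $q^D\ge e^\ell$, each index $i$ can be written with base-$q$ digits $d_1,\dots,d_D$. Give it the label
$$\phi(i):=(1,d_1/q,\dots,d_D/q),$$
whose entries are numbered $0,\dots,D$.

Assign each index independently to a uniformly random bucket $\pi(i)$, out of $\lceil\Lambda^{12}\rceil$ buckets. Give each bucket $h$ an independent standard Gaussian matrix $B_h\in\mathbb R^{m\times(D+1)}$. The measurements are
$$y:=\sum_ix_ia_i,\qquad a_i:=B_{\pi(i)}\phi(i),$$
together with $\langle\xi,x\rangle$ for an independent standard Gaussian vector $\xi$.

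*The decoder.* Its state consists of a set $R$ of resolved indices and a set $\mathcal O$ of open buckets, both initially empty. The dictionary consists of $a_i$ for $i\in R$ and all $D+1$ columns of $B_h$ for $h\in\mathcal O$. Let $d$ be $m$ minus the size of the dictionary. A round has three steps.

1. Fit $y$ to the dictionary by least squares. This gives a residual $\rho$, coefficients $z_i$ for $i\in R$, and coefficient vectors $z_h$ for $h\in\mathcal O$. Round $z_h/z_{h,0}$ to multiples of $1/q$, and let $i(h)$ be the index with that label (a fixed default index if there is none). Record the candidate
$$\sum_{i\in R}z_ie_i+\sum_{h\in\mathcal O}z_{h,0}\,e_{i(h)} .$$
2. Give each bucket that has never been opened the score $|\langle\rho,B_he_0\rangle|/d$. Let $\hat v$ be the largest score.
3. Close every open bucket with $|z_{h,0}|\ge e^W\hat v$, adding $i(h)$ to $R$. Then open the bucket with the largest score.

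Run $\lfloor2b\Lambda\rfloor+1$ rounds, stopping early if $d\le0$. Output the candidate $\hat x$ that minimizes $|\langle\xi,x\rangle-\langle\xi,\hat x\rangle|$. Homogeneity, running time and sparsity are immediate.

*Regular states.* Let $H:=\{i:|x_i|\ge u\}$, so that $|H|\le2b\Lambda$ by (iii). The map $\pi$ is injective on $H$ except with probability $O(\Lambda^{-10})$. Condition on such a $\pi$, and identify each element of $H$ with its bucket.

Except with probability $e^{-\Omega(\Lambda)}$, all entries of all $B_h$ are at most $\Lambda$ in magnitude. In that case every $a_i$ and every column of every $B_h$ has norm at most $\Lambda^3$.

Put $u_1:=\Lambda^{b+7}u$. Call a state *regular* if it is empty, or if $R$ and $\mathcal O$ are disjoint subsets of $H$ and, for some $v\ge u_1$ of the form $v=|x_j|$,
$$\{i:|x_i|>2e^Wv\}\subseteq R\subseteq\{i:|x_i|\ge e^Wv/2\},$$
$$\{i:|x_i|>v\}\subseteq R\cup\mathcal O\subseteq\{i:|x_i|\ge v/2\}.$$
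By (ii), there are at most $1+|H|\,4^{\Lambda^{0.1}}$ regular states. By (iii), the dictionary of a nonempty regular state has size
$$|R\cup\mathcal O|+D|\mathcal O|\le(1+3\Lambda^{-1/4})\Psi(v/2)\le M+2\Lambda^{0.8}.$$
Thus $d\ge\Lambda^{0.8}$ in every regular state.

Fix a regular state. Define
$$U:=H\setminus(R\cup\mathcal O),\qquad v_+:=\max\big(u_1,\ \max_{i\in U}|x_i|\big),$$
$$y_1:=\sum_{i\in U}x_ia_i,\qquad y_0:=\sum_{i\notin H}x_ia_i .$$
The norm bounds and (i) give $\|y_0\|_2\le\Lambda^{-4}u_1$ and $\|y_0+y_1\|_2\le\Lambda^5v_+$. Two estimates follow.

(A) *Each fitted coefficient is within $\Lambda^5v_+$ of its target.* The target is $x_i$ for $i\in R$, and $x_i\phi(i)$ for $i\in\mathcal O$.

Indeed, the dictionary columns are independent spherical Gaussians of variance at least one. Except with probability $e^{-\Omega(d)}$, each lies at distance at least one from the span of the others. The error in a coefficient is at most $\|y_0+y_1\|_2$ divided by this distance.

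(B) *Each score is within $v_+/5$ of its target.* The target is $|x_i|$ for $i\in U$, and zero for all other unopened buckets.

To see this, let $P$ project onto the orthogonal complement of the dictionary, so that $\rho=Py_0+Py_1$. The term $Py_0$ changes a score by at most $u_1/\Lambda\le v_+/10$.

Conditionally on $P$, the quantity $\langle Py_1,B_he_0\rangle/d$ is an average of $d$ i.i.d. products of two jointly Gaussian variables. Its mean is $x_i$ if $h$ is the bucket of some $i\in U$, and zero otherwise. One factor has variance one, and the other has variance
$$\sum_{i\in U}x_i^2\|\phi(i)\|_2^2\le2\Lambda^{0.1}(D+1)v_+^2=O(\Lambda^{0.6})\,v_+^2 .$$
Here (ii) was summed over geometrically shrinking intervals. By Bernstein's inequality, a deviation of $v_+/10$ has probability $e^{-\Omega(\Lambda^{0.2})}$.

A union bound shows that (A) and (B) hold for all regular states and all buckets, except with probability $e^{-\Omega(\Lambda^{0.2})}$.

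*Induction.* Suppose the current state is regular. If $i\in\mathcal O$ and $|x_i|\ge e^Wv_+/2$, then (A) determines each entry of $\phi(i)$ to within $8\Lambda^5e^{-W}<1/(2q)$. So this index is read correctly.

Suppose $v_+>u_1$. By (B), $\hat v\in[0.8v_+,1.2v_+]$, and the newly opened bucket belongs to some $i\in U$ with $|x_i|\ge0.6v_+$. By (A), an open bucket is closed if its coordinate exceeds $2e^Wv_+$ in magnitude, and only if that magnitude is at least $e^Wv_+/2$. Since $v_+$ does not exceed the previous parameter $v$, the next state is regular with parameter $v_+$.

Each such round removes an element from $U$. The decoder therefore reaches a regular state with $v_+=u_1$. In the candidate recorded there, every coordinate of magnitude at least $e^Wu_1/2$ is correctly located. By (A) and (i), this candidate has $\ell_1$ error $\Lambda^{O(1)}e^Wu$.

*Selection.* The candidates are independent of $\xi$. Except with probability $O(\Lambda^{-9})$, every candidate $x'$ satisfies
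$$\Lambda^{-10}\|x-x'\|_2\le|\langle\xi,x-x'\rangle|\le\Lambda\|x-x'\|_2 .$$
The output thus has $\ell_2$ error $\Lambda^{O(1)}e^Wu$. Applying Cauchy–Schwarz on $H\cup\operatorname{supp}\hat x$, and (i) elsewhere, gives
$$\|x-\hat x\|_1\le\sqrt{4b\Lambda}\,\|x-\hat x\|_2+\Lambda^bu\le e^{2W}u .$$
The failure probabilities sum to at most $\Lambda^{-8}$. ∎

For Theorem 1.2, write $X=G/\|G\|_1$, where the $G_i$ are i.i.d. $\mathrm{Gamma}(\alpha)$. The Gamma density gives, uniformly over $\alpha,u\in(0,1]$,
$$\Pr[G_i\ge u]=1-u^\alpha+O(\alpha),\qquad e^{-u}u^\alpha\le\Pr[G_i\le u]\le2u^\alpha,\qquad\mathbb E[G_i;\,G_i<u]\le2\alpha u. \tag{2.5}$$
Also, $\ln G_i$ has density at most $1/\Gamma(\alpha)=(1+O(\alpha))\alpha$.

Since $n\alpha\ge1$, Markov's inequality and a Chernoff bound show that $\|G\|_1/(n\alpha)$ lies in $[\delta,1/\delta]$ with probability $1-O(\delta)$. Finally, because $1-\alpha^\alpha\sim\alpha\ln(1/\alpha)\to0$,
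$$K:=1-\epsilon^\alpha+\alpha\ln(1/\alpha)\quad\text{satisfies}\quad nK=(1+o(1))k^*,\qquad\alpha=o(K). \tag{2.6}$$
In particular, $k^*\to\infty$.

The lower bound uses one more property of the Gamma law.

**Lemma 2.7** (Lawrance, 1982). *For $t>0$ one may write $G=e^{-t}G'+J$, where $G'$ has the law of $G$, and $J$ is independent of $G'$ with i.i.d. nonnegative coordinates. Moreover, $\Pr[J_i=0]=e^{-\alpha t}$, and the conditional density of $J_i$ given $J_i>0$ is at most $e^t$.*

*Proof.* Let $J_i$ be a sum of $\mathrm{Poisson}(\alpha t)$ independent terms $e^{-\tau}E$, with $\tau$ uniform on $[0,t]$ and $E$ standard exponential. Each term has density at most $e^t$. The Laplace transform of $J_i$ is $\big((1+e^{-t}s)/(1+s)\big)^\alpha$, as required. ∎

(Restricting to the event $J_i=0$ recovers Lemma 2.3 of Telgarsky (2013).)

**Proof of Theorem 1.2.** *(a)* Let $\Lambda:=\ln(1/(\alpha\epsilon))$. If $(\alpha\epsilon)^\alpha\le\Lambda^{-0.05}$, then $k^*\sim n$ and the identity matrix suffices. Otherwise $\Lambda=n^{O(1)}$, and the inequality $1-e^{-s}\ge se^{-s}$ gives $k^*\ge n\alpha\Lambda^{0.95}$.

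Split the coordinates evenly into $Q:=\lfloor n\alpha\rfloor$ groups, each of size at most $n':=\lceil n/Q\rceil\le3/\alpha$. Take
$$b:=10,\qquad W:=\sqrt\Lambda,\qquad\ell:=\ln(1/\alpha)+\Lambda^{3/4},\qquad u:=\epsilon e^{-3W}.$$
All decoders involved are positively homogeneous, so the input may be taken to be $G$.

Within a group, (2.5) and the density bound give, for $v\ge u$, both $\mathbb E[Z(v)-Z(5v)]\le b$ and
$$\mathbb E\Psi(v)\le n'\big(1-\epsilon^\alpha+O(\alpha W)\big)+\frac\ell W\cdot\frac{n'(W+\ln5)}{\Gamma(\alpha)}=:M .$$
Here $M=(1+o(1))n'K+O(\Lambda^{3/4})\le b\Lambda$. Lemma 2.2 therefore gives (ii) and (iii), while (2.5) and Markov's inequality give (i). The total failure probability is $O(\Lambda^{-8})$.

Apply Lemma 2.1 to each group, and call the group good if its error is at most $e^{2W}u$. Then apply Lemma 2.4 with $H=\{i:G_i\ge u\}$, noting that $\mathbb E\|G_{H^c}\|_1\le2n\alpha u$. With probability $1-o(1)$, the final error is $O(n\alpha\epsilon e^{-W})$, which is at most $\epsilon\|G\|_1$. The number of measurements is
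$$Q\big(M+O(\Lambda^{0.9})\big)=(1+o(1))k^* .$$

*(b)* By averaging, assume the scheme is deterministic. Assume also that $\|\hat X\|_1\le2$, since a larger output cannot succeed. Let $\mathcal E$ be the success event and $p:=\Pr[\mathcal E]$.

Let $B$ have $m'\le m+1$ linearly independent rows, spanning the rows of $A$ and the all-ones vector. Then $\hat G:=\|G\|_1\hat X$ is a function of $Y:=BG$.

Fix $t\ge1$ and $\delta\in(0,1/4)$, and decompose $G$ by Lemma 2.7. The differential entropy $h(Y)$ is finite, because $Y$ has finite covariance and $B$ has an invertible $m'\times m'$ submatrix. Since the $J_i$ are independent,
$$\sum_iI(J_i;Y)\le I(J;Y)=h(BG)-h(e^{-t}BG')=m't. \tag{2.8}$$

To bound the left side from below, take the probability density $\kappa(z):=\frac\delta2|z|^{\delta-1}\mathbf 1[|z|\le1]$, and set
$$f_i:=1+\alpha^{-1}\,\mathbf 1[J_i>0,\ \hat G_i\ge\delta]\ \kappa(J_i-\hat G_i).$$
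If $J_i$ and $Y$ were independent, Lemma 2.7 would give $\mathbb Ef_i\le1+te^t\Pr[\hat G_i\ge\delta]$. Also $\sum_i\Pr[\hat G_i\ge\delta]\le2n\alpha/\delta$. The Donsker–Varadhan inequality and (2.8) now yield
$$\sum_i\mathbb E\ln f_i\le m't+2te^tn\alpha/\delta=m't+o(nK). \tag{2.9}$$

Define the i.i.d. variables
$$U_i:=\mathbf 1[J_i\ge2\delta,\ G_i'\le\delta]\ \ln\frac1{\alpha\max(\epsilon,G_i')} .$$
By Lemma 2.7, $\Pr[J_i\ge2\delta]$ lies between $(1-e^{-\alpha t})(1-2\delta e^t)$ and $\alpha t$. By (2.5), for $s\ge0$,
$$e^{-\delta}\delta^\alpha e^{-\alpha s}\le\Pr[G_i'\le\min(\delta,e^{-s})]\le2e^{-\alpha s}.$$
Integrating over $0\le s\le\ln(1/\epsilon)$ gives, with absolute implied constants,
$$\mathbb EU_i\ge\big(1-O(\delta e^t)-o(1)\big)tK,\qquad\mathbb EU_i^2=O(tK^2/\alpha).$$

Suppose $U_i>0$ and $|\hat G_i-G_i|\le\epsilon/\delta$. Once $\epsilon\le\delta^2$, this implies
$$\hat G_i\ge\delta,\qquad|J_i-\hat G_i|\le G_i'+\epsilon/\delta\le\min\big(1,\tfrac2\delta\max(\epsilon,G_i')\big).$$
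Hence $\ln f_i\ge(1-\delta)U_i-2\ln(2/\delta)\ge(1-2\delta)U_i$, because $U_i\ge\ln(1/\alpha)\to\infty$.

On $\mathcal E$, at most $\delta\|G\|_1$ indices violate $|\hat G_i-G_i|\le\epsilon/\delta$. Since $\ln f_i\ge0$ always, Cauchy–Schwarz gives
$$\begin{aligned}
\frac1{1-2\delta}\sum_i\mathbb E\ln f_i
&\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_iU_i\Big]-\mathbb E\Big(\delta\|G\|_1\sum_iU_i^2\Big)^{1/2}\\
&\ge pn\,\mathbb EU_1-\big(1+\sqrt{\delta n\alpha}\big)\sqrt{n\,\mathbb EU_1^2}\\
&\ge ntK\big(p-O(\delta e^t)-O(t^{-1/2})-o(1)\big).
\end{aligned}$$
The last step uses $n\alpha\ge1$. Comparing with (2.9),
$$p\le\frac{m+1}{nK}+O(\delta e^t+t^{-1/2})+o(1).$$
Take $t$ large, then $\delta$ small, and use (2.6).

*(c)* For fixed $z>0$, the count $|\{i:G_i\ge z\alpha\epsilon\}|$ is binomial. By (2.5) and (2.6), its mean is $k^*+O_z(n\alpha)\sim k^*$, so its ratio to $k^*$ tends to one in probability. Since $X_i\ge\epsilon/n$ means $G_i\ge\alpha\epsilon\,\|G\|_1/(n\alpha)$, the claim follows by sandwiching between $z=\delta$ and $z=1/\delta$. ∎

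**Proof of Theorem 1.1.** In Theorem 1.2 take $\alpha=1/n$ and $\epsilon=n^{-c_0}$, so that $k^*\sim(1+c_0)\ln n$. There is a single group and no repair step, so decoding takes $\Lambda^{O(1)}=(\ln n)^{O(1)}$ operations. ∎

**Proof of Theorem 1.3.** Throughout, $L:=\ln(n/k)$.

*(a)* Set
$$\Lambda:=\min(k,L),\qquad Q:=\lceil k/\Lambda\rceil,\qquad W:=L/\sqrt\Lambda,\qquad\ell:=\ln(2n/Q)\sim L,$$
$$T:=\gamma L-3W,\qquad\beta:=\frac1{1-e^{-T/L}}\to\frac1{1-e^{-\gamma}} .$$
Let $F$ be the distribution function that equals $\beta(1-e^{-t/L})$ on $[0,T]$. Almost everywhere on $\mathbb R$, it satisfies
$$F+LF'\le\beta. \tag{2.10}$$

Independently for each $i$, draw $\tau_i\sim F$ and assign $i$ to a uniformly random one of $Q$ groups. Apply Lemma 2.1 to the rescaled coordinates $e^{-\tau_i}x_i$ in each group, then undo the rescaling. A group with more than $2n/Q$ members is skipped and labeled bad. This has probability at most $e^{-n/(3Q)}$.

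Fix $x$, and let $H$ index its $k$ largest coordinates in magnitude. For a group $g$, compute $Z$ and $\Psi$ from the independent variables $e^{-\tau_j}x_j\mathbf 1[j\in g]$, $j\in H$. With $t_j:=\ln(|x_j|/v)$ and $W':=W+\ln5$,
$$\mathbb E\Psi(v)=\frac1Q\sum_{j\in H}\Big(F(t_j)+\frac\ell W\big(F(t_j)-F(t_j-W')\big)\Big).$$
By (2.10),
$$F(t)-F(t-W')\le\frac{W'}L\big(\beta-F(t-W')\big)=o(1).$$
Since $\ell W'/(WL)\to1$, every summand is at most $(1+o(1))\beta$. Thus, for all $v>0$,
$$\mathbb E\Psi(v)\le M:=(1+o(1))\beta k/Q,\qquad\mathbb E[Z(v)-Z(5v)]\le\frac{k\beta\ln5}{QL}\le2\beta .$$
Choose $b$ large in terms of $\gamma$. Apply Lemma 2.2 with a threshold below every possible nonzero magnitude. It gives (ii) and (iii) for all $v>0$, except with probability $\Lambda^{-8}$.

Now take $u:=2\|x_{g\setminus H}\|_1$. The rescaled coordinates outside $H$ lie below $u$, so they do not affect (ii) or (iii). Condition (i) holds because, by (iii), at most $2b\Lambda$ coordinates in $H\cap g$ are nonzero.

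Except with probability $O(\Lambda^{-8})$, the error in $g$ after undoing the rescaling is therefore at most $2e^{T+2W}\|x_{g\setminus H}\|_1$. (If $x_{g\setminus H}=0$, let $u\downarrow0$.) Call $g$ good when this bound holds.

Lemma 2.4 applies, since either $Q=1$ or $\Lambda=L$. With probability $1-o(1)$, uniformly in $x$, the final error is at most
$$C_0\big(2e^{T+2W}+1\big)\sigma_k(x)\le e^{\gamma L}\sigma_k(x).$$
The number of measurements is $Q(M+O(\Lambda^{0.9}))=(1+o(1))\beta k$.

*(b)* Fix $\eta\in(0,1/2)$, and put $\theta:=(1-\eta)k/n$ and $r:=\lceil L\rceil$. Let $S_0,\dots,S_r$ be independent subsets of $[n]$, each containing every index independently with probability $\theta$. Let $g_0,\dots,g_{r+1}$ be independent standard Gaussian vectors. For $t\ge0$, consider the input
$$x:=e^t(g_0)_{S_0}+w,\qquad w:=\sum_{j=1}^r(g_j)_{S_j}+\theta g_{r+1}.$$
It suffices to bound the success probability $p$ of a deterministic scheme on this input, for a suitable $t$. One may assume that $m=O(k)$ and that the rows of $A$ are linearly independent. Write $a_i$ for the columns of $A$.

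Put $Y:=Ax$ and $\mathcal S:=(S_1,\dots,S_r)$, and let
$$I(t):=I(S_0;Y\mid\mathcal S)=h(Y\mid\mathcal S)-h(Y\mid S_0,\mathcal S).$$
Given the sets, $Aw$ and $Y$ are Gaussian, with respective covariances
$$\Sigma:=\theta^2AA^\top+\sum_{j=1}^rA_{S_j}A_{S_j}^\top,\qquad\Sigma_t:=\Sigma+e^{2t}A_{S_0}A_{S_0}^\top .$$
Define $s_i:=e^{2t}a_i^\top\big(\Sigma+e^{2t}A_{S_0\setminus i}A_{S_0\setminus i}^\top\big)^{-1}a_i$. By the Sherman–Morrison formula,
$$V(t):=\frac d{dt}h(Y\mid S_0,\mathcal S)=\mathbb E\operatorname{tr}\big(e^{2t}A_{S_0}A_{S_0}^\top\Sigma_t^{-1}\big)=\theta\sum_i\mathbb E\frac{s_i}{1+s_i}.$$
Three estimates relate $I$ and $V$.

First, given $\mathcal S$, a larger multiple of $Aw$ can be obtained from a smaller one by adding independent noise. Hence $h(Y\mid\mathcal S)$ is nondecreasing in $t$, by data processing, while $h(Y\mid\mathcal S)-mt=h(e^{-t}Y\mid\mathcal S)$ is nonincreasing. So $I$ is Lipschitz, and almost everywhere
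$$I'(t)\le m-V(t). \tag{2.11}$$

Second, the membership indicators of $S_0$ are independent, so the chain rule gives
$$I(t)\le\sum_iI\big(\mathbf 1[i\in S_0];\,Y\ \big|\ S_0\setminus\{i\},\,\mathcal S\big).$$
Fix the values of the conditioning sets. The $i$th term is at most the binary entropy $\mathsf H(\theta)$. It is also at most the Gaussian channel capacity $\frac12\ln(1+\theta s_i)\le\theta s_i$. The elementary inequality $\min(a,\theta s)\le(a+\theta)s/(1+s)$ then gives
$$I(t)\le L_1V(t),\qquad L_1:=1+\mathsf H(\theta)/\theta=L+O(1). \tag{2.12}$$

Third, at $t=0$ the sets $S_0,\dots,S_r$ play symmetric roles, and the corresponding $r+1$ traces sum to at most $m$. Thus $V(0)\le m/(r+1)$, and $I(0)=O(m)$ by (2.12).

Together, (2.11) and (2.12) give $I'\le m-I/L_1$. At $t^*:=\gamma L+5\ln r$, integration yields
$$I(t^*)\le mL_1\big(1-e^{-t^*/L_1}\big)+I(0)=mL\big(1-e^{-\gamma}+o(1)\big). \tag{2.13}$$

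It remains to show that success at $t=t^*$ forces $I(t^*)$ to be large. With probability $1-o(1)$, both $|S_0|\le k$ and $\|w\|_1\le r^2k$. If the scheme also succeeds, then
$$\|\hat x-e^{t^*}(g_0)_{S_0}\|_1\le2e^{\gamma L}r^2k=2e^{t^*}k/r^3 .$$
In that case $\hat S:=\{i:|\hat x_i|\ge e^{t^*}/r\}$ agrees with $S_0$ outside two sets. One has at most $2k/r^2$ elements, and the other is $\{i\in S_0:|g_{0,i}|<2/r\}$. So, for $\delta\to0$ sufficiently slowly, the event
$$\mathcal E:=\big[\,|S_0\triangle\hat S|\le\delta k\ \text{ and }\ |S_0|\ge\theta n-\delta k\,\big]$$
has probability at least $p-o(1)$.

If $S_0$ and $\hat S$ were independent, $\mathcal E$ would have probability at most
$$\big(en/(\delta k)\big)^{\delta k}\,\theta^{\theta n-\delta k}\le e^{-(1-\eta-o(1))kL}.$$
By data processing for relative entropy, and the independence of $S_0$ and $\mathcal S$,
$$I(t^*)\ge I(S_0;Y)\ge\big(p(1-\eta)-o(1)\big)kL. \tag{2.14}$$
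Combine this with (2.13) and let $\eta\to0$.

*(c)* Extra rows can only help, so assume $k\le m\le(1+1/\gamma)k$. Use the input from (b), and average (2.11) and (2.14) over $A$.

Let $\Delta_i$ be the distance from $a_i$ to the span of $A_{S_0\setminus i}$. Cauchy–Schwarz gives $s_i\ge e^{2t}\Delta_i^2/\|\Sigma\|_{\mathrm{op}}$. For Gaussian $A$, one has $\Delta_i^2\ge\eta k/2$ with probability $1-o(1)$, and $\mathbb E\|\Sigma\|_{\mathrm{op}}=O(rk)$. Hence the average of $V(t)$ is at least $(1-\eta-o(1))k$, uniformly over $t\ge\ln r$.

Integrating (2.11) up to $t^*$ and comparing with (2.14) gives
$$p(1-\eta)k\le\gamma\big(m-(1-\eta)k\big)+o(k).$$
Since $p\to1$ and $\eta$ is arbitrary, $m\ge(1+1/\gamma-o(1))k$. ∎
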